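# The Cost of Averaging over All Training Samples in Gaussian Linear Models

Claude

*Autonomous unpublished manuscript*

**Summary:** In regression, intrinsic Bayes factors, expected-posterior priors (EPPs) and power-expected-posterior (PEP) priors depend on a training sample of $n^*$ rows of the design. The natural remedy is to average over all training samples, but there are exponentially many, and the average has been regarded as out of reach. We determine its cost under the Jeffreys baseline prior. If the imaginary likelihood is raised to the power $1/\delta$, the cost is governed by $\kappa=n^*/\delta$, the number of data points that the prior is worth. (1) For every design and response, the averaged Bayes factor can be estimated to any relative accuracy in polynomial time multiplied by $e^{3\kappa/2}$. The PEP average ($\kappa=1$) therefore takes polynomial time for every $n^*$. (2) The arithmetic intrinsic Bayes factor and its expected version also take polynomial time. (3) The EPP average with minimal training samples and $p$ covariates is NP-hard to approximate even within a factor $e^{cp}$, and it stays hard when the responses are drawn from the model. More generally, under the gap exponential-time hypothesis, the exponential dependence on $\kappa$ cannot be improved. We also show that random subsampling and the usual full-design formulas can miss the average by exponential factors.

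*Keywords:* Bayesian variable selection; Computational complexity; Expected-posterior priors; Intrinsic Bayes factors; Log-concave polynomials; Power prior; Training samples

## 1 Introduction

Training samples are a standard way to obtain Bayes factors from improper priors. They underlie the intrinsic Bayes factor (IBF) of Berger and Pericchi (1996a, 1996b) and the expected-posterior prior (EPP) of Pérez and Berger (2002). In regression a training sample involves a choice of rows of the design, even when its responses are imaginary. No choice is privileged, so one would like to average over all of them.

Fouskakis, Ntzoufras and Draper (2015), henceforth FND, point out the obstacle: with 500 observations and 100 covariates the average has about $10^{107}$ terms. Their power-expected-posterior (PEP) prior raises the likelihood of $n^*$ imaginary observations to the power $1/\delta$, with $\delta=n^*$. They find experimentally that the answers then vary little with the training sample, and they avoid the average by taking $n^*=n$. This leaves open how much a training sample can matter, and whether the average can be computed.

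In this paper we answer both questions in terms of the information content $\kappa=n^*/\delta$ of the prior. Up to a factor $e^{\kappa}$, a training sample affects the Bayes factor only through a determinant and a sum of squares (Theorem 1). This leads to an algorithm for the full average whose cost is polynomial apart from a factor $e^{3\kappa/2}$ (Theorem 2). The same method estimates the arithmetic IBF in polynomial time (Theorem 3). A matching lower bound (Theorem 4) completes the picture.

| Average over all training samples | Complexity |
|---|---|
| Arithmetic IBF and expected IBF | any relative accuracy in polynomial time |
| PEP ($\delta=n^*$), every $n^*$ | any relative accuracy in polynomial time |
| $\delta=\lceil (n^*)^s\rceil$, $0<s<1$ | NP-hard within a factor $e^{c\kappa}$ |
| EPP ($\delta=1$), minimal $n^*$ | NP-hard within a factor $e^{cp}$ |

Thus the unit-information choice $\delta=n^*$, which FND made for statistical reasons, is also the smallest power of $n^*$ for which the average is tractable (unless NP $\subseteq$ BPP). The arithmetic IBF and the EPP, which agree asymptotically for fixed $p$, fall on opposite sides of this boundary.

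The scope of the results should be kept in mind.

* We use the independence Jeffreys baseline prior, with the constant model as reference. Posterior odds between any two regressions follow from two such Bayes factors. Searching the model space is a separate problem.
* The algorithms need no assumption on the data beyond full rank. We have not optimized or implemented them.

The next two subsections fix notation and review earlier work. Section 2 bounds the influence of a training sample, Section 3 gives the algorithms, and Section 4 proves the lower bounds. Section 5 examines the shortcuts now in use, and Section 6 is a discussion.

### 1.1 Training-sample averages in Gaussian linear models

We compare the constant model $M_0$ with
$$M_1:\quad y_i=\alpha+z_i^T\beta+\epsilon_i,\qquad \epsilon_i\ \text{independent } N(0,\sigma^2),\qquad i=1,\dots,n,$$
where $z_i\in\mathbb R^p$ and $p\ge1$. Let $Z$ have rows $z_i^T$, let $X=[\mathbf 1,Z]$, and assume that $[X,y]$ has rank $p+2$. Write $b$ for the least-squares estimate of $\beta$ and $\hat y$ for the fitted values. The residual sums of squares of $M_1$ and $M_0$ are $RSS$ and $RSS_0$. Put $R^2=1-RSS/RSS_0$ and $N=(n-1)/2$.

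From now on the training size is $m=n^*$, with $p+2\le m\le n$, and $\delta\ge1$. A set $S$ of $m$ rows is *proper* if $X_S$ has rank $p+1$, and $\mathcal S$ is the family of proper sets. For $u\in\mathbb R^n$ define
$$V_S(u)=\sum_{i\in S}(u_i-\bar u_S)^2,\qquad W_S=\sum_{i\in S}(z_i-\bar z_S)(z_i-\bar z_S)^T,\qquad A_S=W^{-1/2}W_SW^{-1/2},$$
where $W=W_{\{1,\dots,n\}}$. We use $|\cdot|$ for determinants of matrices and $\preceq$ for the positive semidefinite order. Then $|X_S^TX_S|=m|W_S|$ and $b^TW_Sb=V_S(\hat y)$.

Fouskakis and Ntzoufras (2022, equation 7) showed that the PEP prior with Jeffreys baseline and imaginary design $X_S$ is
$$\pi(\alpha,\sigma)\propto\frac1\sigma,\qquad \beta\mid t,\sigma\sim N_p\Big(0,\frac{\delta\sigma^2}{t}W_S^{-1}\Big),\qquad t\sim\mathrm{Beta}(a,a),\qquad a=\frac{m-p-1}2. \tag{1}$$
The EPP is the case $\delta=1$. Given $t$ and $\sigma$, the covariance of $b$ is $\sigma^2\{(\delta/t)W_S^{-1}+W^{-1}\}$ under $M_1$ and $\sigma^2W^{-1}$ under $M_0$. Integrating out $\alpha$ and $\sigma$ gives the Bayes factor of $M_1$ against $M_0$:
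$$B(S)=K_0\,|A_S|^{1/2}\;E\Big[t^{p/2}\,\Big|I+\frac t\delta A_S\Big|^{-1/2}\Big(1+\frac{Q_S(t)}{RSS}\Big)^{-N}\Big]. \tag{2}$$
Here the expectation is over $t$, and
$$K_0=\Big(\frac{RSS_0}{RSS}\Big)^{N}\delta^{-p/2},\qquad Q_S(t)=b^T\Big(\frac\delta tW_S^{-1}+W^{-1}\Big)^{-1}b .$$

Our object is
$$\bar B=\frac1{\#\mathcal S}\sum_{S\in\mathcal S}B(S).$$
Marginal likelihoods are linear in the prior, so $\bar B$ is itself a Bayes factor: that of the prior (1) averaged over $S$.

Inputs to algorithms are rational, and "poly" denotes a polynomial in their length in bits. A *fully polynomial randomized approximation scheme* (FPRAS) returns an estimate with relative error at most $\varepsilon$, with probability at least $3/4$, in time polynomial in the input length and $1/\varepsilon$. Taking medians of repeated runs makes the failure probability exponentially small.

### 1.2 Earlier approaches to the average

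The usual practice is to draw training samples uniformly. Following Varshavsky (1995), Berger and Pericchi (2004, Example 4) suggest starting with $nm$ draws, and note that no precise guidelines are available. Casella and Moreno (2006) instead replace $W_S$ by $(m/n)W$, and FND ask whether this preserves the intrinsic interpretation. Averages of $|X_S^TX_S|$ have a closed form by the Cauchy–Binet formula, but (2) involves the square root of this determinant, together with the responses. Betancourt, Clare and Pericchi (2026) bound the IBF using extreme training samples. We know of no earlier polynomial-time guarantee or hardness result for the averages studied here when $p$ is unbounded.

The closest algorithmic results concern determinants alone. A sum of absolute maximal minors is the volume of a zonotope, which can be approximated efficiently (Dyer, Gritzmann and Hufnagel, 1998). We rely on the more general sampling theorems of Anari, Liu, Oveis Gharan and Vinzant (2019) and on a result of Li, Jegelka and Sra (2017). Removing a low-dimensional interaction by mixing over a grid of product weights is also an established idea; see Koehler, Lee and Risteski (2022) for Ising models. Our contributions are the reduction of Bayes factors to this setting, uniformly in the data, and the proof that the loss $e^{O(\kappa)}$ in that reduction is unavoidable.

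## 2 The influence of a training sample

Call a differentiable function $F:(0,\infty)\to(0,\infty)$ *admissible* if it is log-convex and $0\le -qF'(q)\le mF(q)$. We write $F(0)$ for its limit at zero. An admissible function is nonincreasing and satisfies
$$F(q/\omega)\le\omega^mF(q)\qquad(\omega\ge1). \tag{3}$$
With $t$ as in (1), define
$$\Phi(\lambda)=E\big[t^{p/2}e^{-\lambda t}\big],\qquad H(q)=E\Big[t^{p/2}\Big(1+\frac{tq}{\delta\,RSS}\Big)^{-N}\Big].$$

**Lemma 1.** *The functions $\Phi$ and $H$ are admissible.*

*Proof.* Put $\nu=p/2+a=(m-1)/2$. Let $E_\lambda$ refer to the density on $(0,1)$ proportional to $t^{\nu-1}(1-t)^{a-1}e^{-\lambda t}$, and set
$$\psi(\lambda)=-\lambda\Phi'(\lambda)/\Phi(\lambda)=\lambda E_\lambda t .$$
The derivative of $t^\nu(1-t)^ae^{-\lambda t}$ integrates to zero, so
$$\nu-(\nu+a+\lambda)E_\lambda t+\lambda E_\lambda t^2=0 .$$
Combining this with $\frac{d}{d\lambda}E_\lambda t=-\mathrm{Var}_\lambda\, t$ gives
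$$\lambda\psi'=(1-a)\psi-(\psi-\nu)(\lambda-\psi).$$

Suppose that $\psi(\lambda)=m=2\nu+1$. Then $\lambda\ge m$. Since $E_\lambda(1-t)$ increases with $\lambda$, we have $\lambda-\psi=\lambda E_\lambda(1-t)\ge ma/(\nu+a)$. Hence
$$\lambda\psi'\le m\Big\{1-a-\frac{a(\nu+1)}{\nu+a}\Big\}<0,$$
because $a=1/2$ or $a\ge1$. As $\psi(0)=0$, the function $\psi$ never reaches $m$.

Next, $H(q)=E\,\Phi\{\xi q/(\delta\,RSS)\}$ with $\xi\sim\mathrm{Gamma}(N,1)$, so $H$ inherits the bound on the derivative. Both functions are mixtures of exponentials and are therefore log-convex. ∎

Let $h_{\max}=\max_i(z_i-\bar z)^TW^{-1}(z_i-\bar z)$ and $\rho=\min(1,mh_{\max})$.

**Theorem 1.** *For every design, every response and every $S\in\mathcal S$,*
$$e^{-\rho\kappa/2}\ \le\ \frac{B(S)}{K_0\,|A_S|^{1/2}\,H\{V_S(\hat y)\}}\ \le\ e^{\rho\kappa}.$$

*Proof.* We have $W_S\preceq\sum_{i\in S}(z_i-\bar z)(z_i-\bar z)^T\preceq W$. So $A_S\preceq I$ and $\mathrm{tr}\,A_S\le mh_{\max}$, whence $A_S\preceq\rho I$. Put $\omega=1+\rho/\delta$ and $q=V_S(\hat y)$. Since
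$$Q_S(t)=\frac t\delta\,(W^{1/2}b)^TA_S\Big(I+\frac t\delta A_S\Big)^{-1}(W^{1/2}b),$$
we obtain, for $0<t\le1$,
$$\frac{tq}{\delta\omega}\le Q_S(t)\le\frac{tq}\delta,\qquad 1\le\Big|I+\frac t\delta A_S\Big|\le\omega^p .$$
The expectation in (2) therefore lies between $\omega^{-p/2}H(q)$ and $H(q/\omega)$. By Lemma 1 and (3), $H(q/\omega)\le\omega^mH(q)$. Finally, $\omega^p\le\omega^m\le e^{\rho\kappa}$. ∎

For the PEP prior the ratio in Theorem 1 lies between $e^{-1/2}$ and $e$, whatever the dimension, the leverages and the strength of the signal.

## 3 Computation of the average

### 3.1 Sampling in proportion to volume

Let $Y$ be a rational matrix with $n$ rows, full column rank and at most $m$ columns. For a set $S$ of $m$ rows and positive rational weights $w_1,\dots,w_n$, put
$$\mathrm{vol}(S)=|Y_S^TY_S|^{1/2},\qquad P_w(S)=\frac{\mathrm{vol}(S)\prod_{i\in S}w_i}{\mathcal Z(w)},$$
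where $\mathcal Z(w)$ is the normalizing constant. The next lemma assembles known results.

**Lemma 2.** *One can sample from $P_w$, within total variation distance $\varepsilon$, in time polynomial in the input length and $\log(1/\varepsilon)$. There is an FPRAS for $\mathcal Z(w)$, and one for the number of sets with $\mathrm{vol}(S)>0$.*

*Proof.* Li, Jegelka and Sra (2017, Section 3) prove that $\sum_S\mathrm{vol}(S)^2\prod_{i\in S}x_i$ is real stable, meaning that it has no zero with every $x_i$ in the open upper half-plane. (Their standing assumption of general position is removed by Hurwitz's theorem.) Stability survives the substitution $x_i\mapsto w_i^2x_i$. A homogeneous real stable polynomial with nonnegative coefficients is *strongly log-concave*: it and all its nonzero partial derivatives, of every order, are log-concave on the positive orthant (Gurvits, 2009).

We now use two results of Anari et al. (2019).

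* By their Theorem 1.7, a homogeneous multiaffine polynomial stays strongly log-concave when its nonzero coefficients are raised to a common power in $[0,1]$.
* Their Theorem 1.1 concerns a law $P$ on $m$-sets with strongly log-concave generating polynomial. Consider the chain that deletes a uniformly chosen element, and then adds one with probability proportional to $P$ of the resulting set. Started at $S_0$, it is within $\varepsilon$ of $P$ after $m\log[1/\{\varepsilon P(S_0)\}]$ steps.

The power $1/2$ gives $P_w$, and the power $0$ gives the uniform law on its support. Gaussian elimination finds a starting set, and every nonzero probability is at least $2^{-\mathrm{poly}}$. Conditioning on $i\in S$ differentiates the generating polynomial, so the conditional laws can be sampled too. The reduction from counting to sampling (Jerrum, Valiant and Vazirani, 1986) then gives both approximation schemes. ∎

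### 3.2 A finite mixture of product weights

The factor $H\{V_S(\hat y)\}$ is not a product over rows, and it can vary over an exponential range. We replace it by a short sum of products.

**Lemma 3.** *Let $F$ be admissible, $u\in\mathbb R^n$ and $q_0>0$. Put $q_j=q_0(1+1/m)^j$, let $J\ge0$ be the least index with $q_J\ge V_{\{1,\dots,n\}}(u)$, and let $K=(J+1)n(2m+1)$. There are explicit numbers $c_k>0$ and $w_{ki}\in[e^{-m-J},1]$ such that*
$$M(S)=\sum_{k=1}^Kc_k\prod_{i\in S}w_{ki}$$
*satisfies*
$$e^{-2}F\{V_S(u)\}\le M(S)\le K\,F\{V_S(u)\}$$
*for every $m$-set $S$ with $F\{V_S(u)\}\le eF(q_0)$.*

*Proof.* Put $\lambda_j=-F'(q_j)/F(q_j)$, so that $0\le\lambda_jq_j\le m$. A component $k$ consists of an index $0\le j\le J$ and a centre
$$\mu=u_{i_0}+\frac lm\sqrt{q_j},\qquad 1\le i_0\le n,\quad l\in\{-m,\dots,m\}.$$
Define
$$c_k=F(q_j)e^{\lambda_jq_j},\qquad w_{ki}=\max\big\{e^{-\lambda_j(u_i-\mu)^2},\ e^{-m-J}\big\}.$$
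Write $V=V_S(u)$ and $T=\sum_{i\in S}(u_i-\mu)^2=V+m(\mu-\bar u_S)^2$. Note that $V\le q_J$, and that $F(q_j)\le eF(q_{j+1})$ by (3).

For the upper bound we show that each term is at most $F(V)$. If no weight in $S$ equals $e^{-m-J}$, the term is $F(q_j)e^{-\lambda_j(T-q_j)}$. This is at most $F(T)\le F(V)$, because $\log F$ lies above its tangents. Otherwise the term is at most
$$c_ke^{-m-J}\le F(q_0)e^{-J}\le F(q_J)\le F(V).$$

For the lower bound take the least $j$ with $V\le q_j$. Then $F(V)\le eF(q_j)$, by hypothesis if $j=0$ and by (3) otherwise. Any $i_0\in S$ has $|u_{i_0}-\bar u_S|\le\sqrt{q_j}$, so some centre is within $\sqrt{q_j}/m$ of $\bar u_S$. For that centre $T\le q_j+q_j/m$, and its term is at least $F(q_j)/e\ge F(V)/e^2$. ∎

### 3.3 PEP and expected-posterior priors

**Theorem 2.** *For every design, response, training size and $\delta\ge1$, the average $\bar B$ can be estimated with relative error $\varepsilon$, with probability at least $3/4$, in time $e^{3\rho\kappa/2}$ times a polynomial in the input length and $1/\varepsilon$. In the same time one can draw a training sample from its posterior distribution $P(S\mid y)\propto B(S)$, within total variation distance $\varepsilon$.*

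*In particular, the PEP average has an FPRAS for every $n^*$. For arbitrary $\delta$, randomized polynomial time suffices to approximate $\bar B$ within a factor $2e^{\rho\kappa}$.*

*Proof.* Use Lemma 2 with $Y=X$, so that $\mathrm{vol}(S)=(m|W||A_S|)^{1/2}$. Use Lemma 3 with $F=H$, $u=\hat y$ and $q_0=\delta\,RSS/N$. Its hypothesis holds for every $S$, because $H(q_0)\ge H(0)/e$. Both $J$ and $K$ are polynomially bounded. Put
$$K_1=K_0(m|W|)^{-1/2},\qquad r(S)=\frac{B(S)}{K_1\,\mathrm{vol}(S)\,M(S)} .$$
Theorem 1 and Lemma 3 give
$$K^{-1}e^{-\rho\kappa/2}\le r(S)\le e^{2+\rho\kappa}\qquad(S\in\mathcal S). \tag{4}$$
Writing $w_k=(w_{k1},\dots,w_{kn})$, we have the exact identity
$$\bar B=\frac{K_1}{\#\mathcal S}\sum_{k=1}^Kc_k\,\mathcal Z(w_k)\,E_{S\sim P_{w_k}}[r(S)]. \tag{5}$$

The algorithm has two steps.

1. Estimate $\#\mathcal S$ and each $\mathcal Z(w_k)$ by Lemma 2.
2. Estimate each expectation in (5) by a sample mean, drawing from $P_{w_k}$ by Lemma 2.

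By (4), the variance of $r(S)$ is at most $Ke^{2+3\rho\kappa/2}$ times its squared mean. So $O(Ke^{3\rho\kappa/2}\varepsilon^{-2})$ draws per component give relative error $\varepsilon/10$ with probability at least $3/4$. Medians of $O(\log K)$ repetitions make all the estimates succeed together. The error of the sampler can be made negligible at logarithmic cost. All terms of (5) are positive, so the result has relative error at most $\varepsilon$.

To draw from $P(S\mid y)$, choose $k$ with probability proportional to the estimate of $c_k\mathcal Z(w_k)$, draw $S$ from $P_{w_k}$, and accept it with probability $r(S)e^{-2-\rho\kappa}$. By (4) the expected number of trials is at most $Ke^{2+3\rho\kappa/2}$. Relative errors $O(\varepsilon)$ in the $\mathcal Z(w_k)$ change the output probabilities by factors $1+O(\varepsilon)$.

For the last assertion, run the algorithm with $B(S)$ replaced by the denominator in Theorem 1. The terms $\rho\kappa$ then disappear from (4), and the average changes by a factor of at most $e^{\rho\kappa}$.

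It remains to consider precision. Rounding each $c_k$ and $w_{ki}$ within a factor $1+1/m$ preserves (5) and changes (4) by a constant factor. So $B(S)$, $F(q_j)$ and $F'(q_j)$ are needed only to inverse-polynomial relative accuracy $\varepsilon'$. Up to explicit factors, each has the form
$$\int_0^1t^{s-1}(1-t)^{a-1}f(t)\,dt,$$
where $1\le s\le m$ and $f$ is positive and nonincreasing, with $f(0)=1$ and $f(2^{-\mathrm{poly}})\ge1/2$. In the variable $x=\log\{t/(1-t)\}$, the integrand is the monotone function $f$ times $t^s(1-t)^a$. The latter is at most $e^{-|x|/2}$ and has an $m$-Lipschitz logarithm. A Riemann sum with mesh $O(\varepsilon'/m)$ over an interval of polynomial length therefore suffices. ∎

The factor $\rho$ shows that the EPP average is also tractable when $m^2h_{\max}=O(\log n)$. This covers the classical regime of few covariates and many observations.

### 3.4 Intrinsic Bayes factors

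Let $m=p+2$, and let $m_0^N$ and $m_1^N$ denote marginal likelihoods under the Jeffreys baseline. The *arithmetic IBF* is
$$B^{AI}=\frac{m_1^N(y)}{m_0^N(y)}\times\operatorname*{average}_S\ \frac{m_0^N(y_S)}{m_1^N(y_S)},$$
where $S$ runs over the sets for which both marginals are finite. The *expected IBF* averages over $\mathcal S$, after replacing each ratio by its expectation under $M_1$ at the maximum-likelihood estimate. We use the names of Berger and Pericchi; FND use the second name for $B^{AI}$.

**Theorem 3.** *The arithmetic IBF and the expected IBF each have an FPRAS.*

*Proof.* The arbitrary constants of the baseline priors cancel, and we set them to one. The full-data marginals are explicit. For a minimal training sample, the standard formula (FND, Section 2.1.1) gives
$$m_1^N(y_S)=\frac1{|\det[X_S,y_S]|},\qquad m_0^N(y_S)=\frac{\Gamma\{(m-1)/2\}}{\pi^{(m-1)/2}\sqrt m}\,V_S(y)^{-(m-1)/2}.$$
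So the ratio is an explicit multiple of $\mathrm{vol}(S)\,F\{V_S(y)\}$, with $Y=[X,y]$ and the admissible function $F(q)=q^{-(m-1)/2}$. The average is over the sets with $\mathrm{vol}(S)>0$. On these sets $y_S$ is not constant, so $V_S(y)\ge q_0$, where $q_0$ is half the smallest nonzero $(y_i-y_j)^2$.

The expectation of $m_0^N(y_S)/m_1^N(y_S)$ under $M_1$ is, by the definition of the EPP, the ratio of the EPP density to the baseline density. By (1) with $\delta=1$, its value at the maximum-likelihood estimate is
$$(2\pi\hat\sigma^2)^{-p/2}\,|W_S|^{1/2}\,\Phi\Big\{\frac{V_S(\hat y)}{2\hat\sigma^2}\Big\}.$$
Here we take $Y=X$, $F(q)=\Phi\{q/(2\hat\sigma^2)\}$ and $q_0=2\hat\sigma^2$, for which $F(0)\le eF(q_0)$.

In both cases Lemma 3 applies to every set in the average. The algorithm of Theorem 2 then runs with $K^{-1}\le r(S)\le e^2$. ∎

## 4 Hardness of the average for informative priors

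We reduce from the gap version of Max-Cut on graphs of bounded degree (Papadimitriou and Yannakakis, 1991; Arora et al., 1998). There are constants $\Delta\ge1$ and $0<\gamma\le1$ for which the following problem is NP-hard. We are given a graph on $k\ge2$ vertices, with degrees at most $\Delta$ and parallel edges allowed, and an integer $0\le U\le\Delta k/2$. For $s\in\{\pm1\}^k$ let $U(s)$ be the number of edges $vw$ with $s_v=s_w$. We must distinguish

* **YES:** $U(s)\le U$ for some $s$;
* **NO:** $U(s)\ge U+\gamma k$ for every $s$.

The randomized gap exponential-time hypothesis (Gap-ETH; Dinur, 2016; Manurangsi and Raghavendra, 2017) concerns 3-CNF formulas with linearly many clauses. It says that, for some fixed positive fraction, exponential time is needed to distinguish satisfiable formulas from those in which every assignment violates that fraction of the clauses. The standard reductions to the problem above have linear size, so Gap-ETH excludes solving it in time $e^{o(k)}$.

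**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $\delta=\delta(m)\ge1$ be rational, nondecreasing and computable in time polynomial in $m$. Consider minimal training samples, $m=p+2$, and designs with entries in $\{-1,0,1\}$ and $n=O(\delta p)$.*

*(a) If, for some $\zeta>0$, $\kappa\ge m^\zeta$ for all large $m$, then it is NP-hard to approximate $\bar B$ within a factor $e^{c\kappa}$. In particular, the EPP average is NP-hard to approximate within $e^{cp}$.*

*(b) If $\kappa/\log m\to\infty$ and Gap-ETH holds, no randomized algorithm approximates $\bar B$ within a factor 2 in time $\mathrm{poly}\cdot e^{o(\kappa)}$.*

*(c) Suppose that an algorithm need only succeed with probability $3/4$ over responses drawn from $M_1$ with $\sigma=1$ and rounded to multiples of $1/n$, for each design and each integer vector $\beta$. Then (b) still holds, and a polynomial-time algorithm as in (a) implies NP $\subseteq$ BPP.*

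The proof encodes a cut in the small difference between $Q_S(t)$ and its leading term $tV_S(\hat y)/\delta$, the difference that Theorem 1 discards.

### 4.1 The design

Fix an integer $D\ge4\Delta^2/\gamma$ and an even integer $L\ge4D^2/\gamma$, and put
$$\eta=\frac{\gamma}{2LD^2},\qquad \theta=\frac1{2L}\Big(\frac12+\frac1D-\frac{4U}{kD^2}\Big).$$
Then $2\eta\le1/(4L)\le\theta\le1/(2L)$ and $\theta/L\le\eta/4$.

Let $C$ be a large constant, chosen last. In the rest of the proof, constants in $O(\cdot)$ do not depend on $C$. We assume for now that
$$\kappa\ge C(k+\log m). \tag{6}$$
Let $r=p-2k$, and let $L'$ be the least even integer with $L'\ge C\delta$.

Name the standard basis vectors of $\mathbb R^p$ as $\mathbf a_v,\mathbf c_v$, one pair for each vertex, and $\mathbf f_1,\dots,\mathbf f_r$. The *main rows* of $Z$ are

* for each vertex, $L$ copies of each of the four vectors $\pm(\mathbf a_v\pm\mathbf c_v)$;
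* for each vertex, $(D-2)L$ copies of each of $\pm\mathbf c_v$;
* for each edge $vw$, $L$ copies of each of $\pm(\mathbf c_v+\mathbf c_w)$.

The *padding rows* are $L'$ copies of each of $\pm\mathbf f_j$. There are $n_0=O(k)$ main rows. For large $C$, the total $n=n_0+2L'r$ satisfies $Cm\le n\le\min(3C\delta m,\,3m^2)$.

The columns of $Z$ sum to zero, so $W=Z^TZ$. On the coordinates $\mathbf a_v$, $\mathbf c_v$ and $\mathbf f_j$ respectively,
$$W=4L\,I\ \oplus\ 2L(DI+\Lambda)\ \oplus\ 2L'I,\qquad\text{where}\quad x^T\Lambda x=\sum_{\text{edges }vw}(x_v+x_w)^2 .$$
Note that $0\preceq\Lambda\preceq2\Delta I$ and $s^T\Lambda s=4U(s)$.

The $p+2$ rows of a proper set span $\mathbb R^p$, so at most $j+2$ of them lie in any subspace of dimension $j$. Hence every $S\in\mathcal S$ contains

* at most $2k+2\le3k$ main rows and at most $r+2$ padding rows;
* between one and four rows $\pm(\mathbf a_v\pm\mathbf c_v)$ for each $v$;
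* between one and three rows $\pm\mathbf f_j$ for each $j$.

Let $W^\sharp$ be $W$ with its last block replaced by $3I$. Then
$$W_S\preceq Z_S^TZ_S\preceq W^\sharp\preceq W,\qquad \mathrm{tr}(W^{-1}W^\sharp)=2k+\frac{3r}{2L'}\le\frac{4\kappa}C . \tag{7}$$
We also have
$$\frac1m\le|W_S|\le4\cdot9^k,\qquad \#\mathcal S\le2^{n_0}(2L')^rn^2 . \tag{8}$$
The first bound holds because $|X_S^TX_S|$ is a positive integer. The second is Hadamard's inequality for $Z_S^TZ_S$: its $2k$ main diagonal entries sum to at most $6k$, and its other diagonal entries have product at most 4. For the third, a proper set consists of some main rows, one row $\pm\mathbf f_j$ for each $j$, and at most two further rows.

### 4.2 Training samples and cuts

Define the positive definite quadratic form
$$G_S(x)=x^T\{W_S^{-1}+(\delta W)^{-1}\}^{-1}x=x^TW_Sx-\frac1\delta(W_Sx)^T\Big(W+\frac{W_S}\delta\Big)^{-1}(W_Sx), \tag{9}$$
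so that $Q_S(1)=G_S(b)/\delta$. Put $\mathbf a=\sum_v\mathbf a_v$.

**Lemma 4.** *Let $C$ be sufficiently large. In the NO case, every $S\in\mathcal S$ satisfies*
$$G_S(\mathbf a)\ge k\Big(1-\frac{\theta-5\eta/2}\delta\Big).$$
*In the YES case, at least $(2L')^r$ sets $S\in\mathcal S$, called good, satisfy*
$$G_S(\mathbf a)\le k\Big(1-\frac{\theta-\eta/2}\delta\Big).$$

*Proof.* Write $\|x\|_*^2=x^TW^{-1}x$. For $s\in\{\pm1\}^k$ put $h_s=\sum_v(\mathbf a_v+s_v\mathbf c_v)$. Apply the inequality
$$0\le\frac1{D+\lambda}-\frac1D+\frac\lambda{D^2}\le\frac{\lambda^2}{D^3}$$
to the eigenvalues of $\Lambda$. Since $4\Delta^2/D\le\gamma$, this gives
$$0\le\|h_s\|_*^2-\theta k+\frac{4\eta}\gamma\{U(s)-U\}\le\eta k. \tag{10}$$

Let $S\in\mathcal S$ contain $k+\ell$ rows of the form $\pm(\mathbf a_v\pm\mathbf c_v)$, so that $k\le k+\ell\le3k$. The vector $Z_S\mathbf a$ has entries $\pm1$ on these rows and zeros elsewhere. Its mean $\mu$ therefore satisfies $|\mu|\le3k/m$. Let $h=Z_S^TZ_S\mathbf a$, which is the sum of the corresponding $k+\ell$ vectors $\mathbf a_v\pm\mathbf c_v$.

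We first bound the effect of centring. We have $W_S\mathbf a=Z_S^T(Z_S\mathbf a-\mu\mathbf 1)$, and $\|Z_S^Tx\|_*\le\|x\|_2$ for every $x$. So $\|h\|_*$ and $\|W_S\mathbf a\|_*$ are at most $\sqrt{3k}$, and $\|h-W_S\mathbf a\|_*\le3k/\sqrt m$. By (6), for large $C$,
$$\big|\,\|W_S\mathbf a\|_*^2-\|h\|_*^2\,\big|\le11k\sqrt{\frac km}\le\frac{\eta k}4,\qquad 0\le k+\ell-\mathbf a^TW_S\mathbf a=m\mu^2\le\frac{9k^2}m\le\frac{\eta k}{4\delta}. \tag{11}$$

*NO case.* For each $v$ choose one row $\pm(\mathbf a_v+s_v\mathbf c_v)$ of $S$. This defines $s$, with $\|h-h_s\|_1\le2\ell$ and $\|h+h_s\|_\infty\le5$. On the main coordinates, each diagonal entry of $W$ exceeds the sum of the absolute off-diagonal entries in its row by at least $4L$. Hence $\|W^{-1}(h+h_s)\|_\infty\le5/(4L)$, and
$$\|h\|_*^2-\|h_s\|_*^2=(h-h_s)^TW^{-1}(h+h_s)\le\frac{10\ell}{4L}\le\ell .$$
By (10), $\|h_s\|_*^2\le(\theta-3\eta)k$. Now (9) and (11) give
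$$G_S(\mathbf a)\ge\mathbf a^TW_S\mathbf a-\frac{\|W_S\mathbf a\|_*^2}\delta\ge k+\ell-\frac{(\theta-3\eta)k+\ell+\eta k/2}\delta .$$
The claim follows because $\delta\ge1$.

*YES case.* Take $s$ with $U(s)\le U$. Form $S$ from one copy of $\mathbf a_v+s_v\mathbf c_v$ and of $\mathbf c_v$ for each $v$, one copy of $-\mathbf c_1$ and of $-\mathbf c_2$, and any one row $\pm\mathbf f_j$ for each $j$. These rows span $\mathbb R^p$ and include an opposite pair, so $S$ is proper. There are at least $(2L')^r$ such sets.

For each of them $\ell=0$ and $h=h_s$, so $\|W_S\mathbf a\|_*^2\ge(\theta-\eta/4)k$ by (10) and (11). The rows of $S$ are distinct vectors, each occurring at least $L$ times in $Z$. Thus $W_S\preceq W/L$ and $(W+W_S/\delta)^{-1}\succeq(1-1/L)W^{-1}$. By (9),
$$G_S(\mathbf a)\le k-\frac{(1-1/L)(\theta-\eta/4)k}\delta\le k-\frac{(\theta-\eta/2)k}\delta .\qquad∎$$

### 4.3 The responses

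Take $\beta=u\mathbf a$ with $u=\lfloor\{m\delta/(8k)\}^{1/2}\rfloor$, so that
$$m\delta/32\le ku^2\le m\delta/8 .$$
Let $y=Z\beta+\epsilon$ and $d=b-\beta$. Call $y$ *regular* if
$$n/2\le RSS\le2n\qquad\text{and}\qquad d^TW^\sharp d\le100\kappa/C .$$

A regular response can be constructed deterministically. Pair off identical rows and give each pair the errors $+1$ and $-1$. Then $d=0$ and $RSS=n$.

Standard normal errors give a regular response with probability at least $0.9$. Indeed, $RSS\sim\chi^2_{n-p-1}$ with $n\ge Cm$. Also $d\sim N(0,W^{-1})$, so (7) and Markov's inequality give $d^TW^\sharp d\le80\kappa/C$ with probability at least $0.95$. Rounding $y$ changes $RSS^{1/2}$ and $(d^TW^\sharp d)^{1/2}$ by at most $n^{-1/2}$, which the margins absorb.

**Lemma 5.** *Let $c=\eta/1200$, let $C$ be sufficiently large, and let $y$ be regular. There is a number $T$, given by an explicit formula, such that $\bar B\le Te^{-2c\kappa}$ in the NO case and $\bar B\ge Te^{2c\kappa}$ in the YES case.*

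*Proof.* For every proper $S$ we have $G_S(\mathbf a)\le3k$. By (7) and (9),
$$G_S(d)\le d^TW^\sharp d\le\frac{3200\,ku^2}{C\delta^2}.$$
For large $C$, the Cauchy–Schwarz inequality gives $|G_S(b)-u^2G_S(\mathbf a)|\le\eta ku^2/(2\delta)$. Put
$$Q_0=\frac{ku^2}\delta\Big(1-\frac{\theta-2\eta}\delta\Big),\qquad Q_1=\frac{ku^2}\delta\Big(1-\frac{\theta-\eta}\delta\Big).$$
By Lemma 4, $Q_S(1)\ge Q_0$ for all $S$ in the NO case, and $Q_S(1)\le Q_1$ for good $S$ in the YES case. Moreover $0<Q_1<Q_0\le m/8$ and $Q_0-Q_1\ge\eta\kappa/32$.

Let $\Psi_i=K_0|W|^{-1/2}(1+Q_i/RSS)^{-N}$ and $T=(\Psi_0\Psi_1)^{1/2}$. Then
$$\log\frac{\Psi_1}{\Psi_0}\ge\frac{N(Q_0-Q_1)}{RSS+Q_0}\ge\frac{\eta\kappa}{200}=6c\kappa. \tag{12}$$

Consider the NO case. The function $Q_S(t)/t=b^T(\delta W_S^{-1}+tW^{-1})^{-1}b$ is nonincreasing, so $Q_S(t)\ge tQ_0$ on $(0,1]$. The function $t^{p/2}(1+tQ_0/RSS)^{-N}$ increases on $(0,1]$, because $NQ_0/RSS\le m/8\le p/2$. By (2) and (8), every $B(S)$ is at most $2\cdot3^k\Psi_0$. Hence
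$$\bar B\le\Psi_0\,e^{O(\kappa/C)} .$$

Consider the YES case. A good set has $Q_S(t)\le Q_S(1)\le Q_1$. By (7), $|I+tA_S/\delta|\le e^{\mathrm{tr}A_S}\le e^{4\kappa/C}$. Since $a=1/2$,
$$E\,t^{p/2}\ge\frac1\pi\int_0^1t^{(p-1)/2}dt\ge\frac1{2m}. \tag{13}$$
By (8), the good sets form a fraction at least $2^{-n_0}n^{-2}$ of $\mathcal S$. Using (2), (8) and (6),
$$\bar B\ge2^{-n_0}n^{-2}\cdot m^{-1/2}\,e^{-2\kappa/C}\,(2m)^{-1}\,\Psi_1\ge\Psi_1\,e^{-O(\kappa/C)} .$$
Choose $C$ so large that both terms $O(\kappa/C)$ are at most $c\kappa$, and apply (12). ∎

*Proof of Theorem 4.* Given a graph with $k$ large, take the least $m$ with $m/\delta(m)\ge2Ck$. Since $\delta$ is nondecreasing, $\kappa\le4Ck$. The hypothesis of either (a) or (b) gives $\log m=o(\kappa)=o(k)$, so (6) holds. The design, the response and $\log T$ can be computed, to sufficient accuracy, in time polynomial in $m$. By Lemma 5, comparing $T$ with an estimate of $\bar B$ that is accurate within $e^{c\kappa}$ distinguishes YES from NO.

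In (a), $m\le(4Ck)^{1/\zeta}$, so the deterministic response gives a polynomial reduction. In (b), both the input length and $e^{o(\kappa)}$ are $e^{o(k)}$, which contradicts Gap-ETH. For (c), draw the response from the model. The decision is then correct with probability at least $0.75-0.1>1/2$, and a majority vote over independent responses amplifies this. ∎

The hard designs are well behaved in the usual senses. Each row has at most two nonzero covariates. By Gershgorin's theorem, the correlation matrix of the covariates has all its eigenvalues in $[3/4,5/4]$.

## 5 Comparisons with existing shortcuts

We now show that the usual substitutes for the average do not make the algorithms of Section 3 redundant. Throughout, $m=p+2$.

### 5.1 Uniform subsampling

Let $e_1,\dots,e_p$ be the standard basis of $\mathbb R^p$.

**Proposition 1.** *Let $Z$ have the $n=4p$ rows $\pm e_j$ and $\pm3e_j$. Let $\delta=m$, and let $y$ be any response with $R^2\le1/2$. Draw at most $e^{p/100}$ training samples uniformly from $\mathcal S$. For large $p$, with probability at least $1-e^{-p/100}$, the mean of their Bayes factors is at most $e^{-p/40}\bar B$.*

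*Proof.* A set is proper exactly when it meets every axis. Let $J(S)$ count its rows of length 3. A nonzero maximal minor of $X_S$ uses two rows on one axis and one row on each other axis. Its absolute value is the distance between the two rows times the product of the lengths of the others, and so lies in $[2\cdot3^{J-3},6\cdot3^J]$. By Cauchy–Binet, $|W_S|^{1/2}=3^{J}e^{O(\log p)}$.

Since $V_S(\hat y)\le RSS_0-RSS\le RSS$ and $N\le2\delta$, we have $e^{-2}H(0)\le H\{V_S(\hat y)\}\le H(0)$. Theorem 1 now gives $B(S)=K_2\,3^{J}e^{O(\log p)}$, with $K_2$ independent of $S$.

At least $p-2$ axes carry a single row of $S$. Given the number of rows on each axis, these rows are independent and uniform. So $J$ is within 4 of a $\mathrm{Binomial}(p-2,1/2)$ variable $J_0$, and $\bar B=K_2\,2^pe^{O(\log p)}$. By Hoeffding's inequality, $P(J_0>0.6p)\le e^{-p/50}$. The result follows from a union bound and the inequality $3^{0.6}/2<e^{-1/30}$. ∎

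### 5.2 Full-design formulas

Let $B^{\mathrm{full}}$ be the PEP Bayes factor with $n^*=\delta=n$. Let $B^{CM}$ be the Bayes factor of Casella and Moreno (2006), which is (2) with $\delta=1$ and $W_S$ replaced by $(m/n)W$.

**Proposition 2.** *Suppose that every set of $p+2$ rows is proper, and that $p\to\infty$, $p/n\to0$ and $R^2\to0$. Then*
$$\bar B\le(2/e)^{p/2}e^{o(p)}B^{\mathrm{full}}\quad\text{for }\delta=m,\qquad\quad \bar B\le e^{-p/2+o(p)}B^{CM}\quad\text{for }\delta=1 .$$

*Proof.* By Cauchy–Binet, $\sum_S|X_S^TX_S|=(n-p-1)|X^TX|$. So the average of $|A_S|$ is
$$\frac{(p+1)!}{(n-1)\cdots(n-p)}=\Big(\frac m{en}\Big)^pe^{o(p)} .$$
Put $\Omega=(RSS_0/RSS)^N$. The expectation in (2) is at most one, so Jensen's inequality gives
$$\bar B\le\Omega\,\Big(\frac m{en\delta}\Big)^{p/2}e^{o(p)} .$$

In each full-design formula $A_S/\delta$ is replaced by $\lambda I$, with $\lambda=1/n$ for $B^{\mathrm{full}}$ and $\lambda=m/n$ for $B^{CM}$. The last two factors inside the expectation in (2) are then at least $e^{-p\lambda/2}$ and $\exp\{-N\lambda R^2/(1-R^2)\}$, and both are $e^{-o(p)}$. So each formula is at least $\Omega\lambda^{p/2}E[t^{p/2}]\,e^{-o(p)}$. Finally, $E\,t^{p/2}\ge2^{-p/2}$ for $B^{\mathrm{full}}$, by Jensen's inequality, and (13) applies to $B^{CM}$. ∎

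Under $M_0$, the condition $R^2\to0$ holds in probability whenever $p/n\to0$. The second inequality shows that the reservation of FND was justified: the Casella–Moreno formula does not reproduce the prior averaged over training samples. The full-design formulas remain legitimate Bayes factors, but they penalize dimension less than the corresponding averages do.

## 6 Discussion

The number of training samples is a poor guide to the difficulty of averaging over them. With minimal training samples, the PEP and EPP averages have exactly the same number of terms. The first has an FPRAS, while the second is NP-hard to approximate within an exponential factor.

What separates them is the information $\kappa=n^*/\delta$ in the prior. Under the hypotheses of Theorem 4, our upper and lower bounds agree up to constants in the exponent:

* the best approximation factor attainable in randomized polynomial time is $e^{\Theta(\kappa)}$, unless NP $\subseteq$ BPP;
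* the time needed for a constant-factor approximation is $\mathrm{poly}\cdot e^{\Theta(\kappa)}$, under Gap-ETH.

The results also suggest how training samples should be drawn. Uniform draws can miss the sets that carry the average. Draws in proportion to volume, with the weights of Lemma 3, have importance ratios confined to the range (4) for every data set.

Several questions remain. Our polynomial is large, and a practical implementation would need a much smaller mixture. The hardness result is worst-case in the design, and the EPP average may be tractable for random designs with $n$ proportional to $p$. We have not treated the Zellner or modified Jeffreys baselines, reference models of growing dimension, or generalized linear models.

## Abbreviations used in the paper

BPP = bounded-error probabilistic polynomial time; EPP = expected-posterior prior; FND = Fouskakis, Ntzoufras and Draper (2015); FPRAS = fully polynomial randomized approximation scheme; Gap-ETH = gap exponential-time hypothesis; IBF = intrinsic Bayes factor; PEP = power-expected-posterior.
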